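\documentclass{article}

\usepackage[letterpaper,margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{mathtools}
\usepackage{hyperref}

\newtheorem{introthm}{Theorem}
\newtheorem{introcor}[introthm]{Corollary}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand\R{\mathbb{R}}
\newcommand\C{\mathbb{C}}
\newcommand\Prob{\mathbb{P}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sa}{sa}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\vol}{vol}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

\title{Power-law tails for multi-matrix models with coercive polynomial interaction}
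\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We show that a coercive polynomial potential need not keep a random multi-matrix model bounded in operator norm. Here coercive means that the trace of the leading part, of degree $d$, dominates the $d$th power of the noncommutative $L^d$ norm. For every $p>4$ we give an explicit coercive quartic potential in four self-adjoint $n\times n$ matrices for which, at any fixed sufficiently low temperature,
\[
1+\norm{X}_\infty\asymp n^{1/p}
\]
with exponentially high probability, and almost surely every limit point of the spectral distribution has tails of order $r^{-p}$. Polynomial growth of the norm persists on an open set of quartic potentials. For these potentials, Voiculescu's variational problem for free entropy has a finite supremum but no maximizer among bounded operators. In the other direction, for every coercive potential of degree $d$, with an optional $\norm{\cdot}_1$-Lipschitz interaction, we prove a non-asymptotic power-law tail bound with some exponent $p>d$. By the examples, no single exponent larger than $4$ works for all coercive quartic potentials.
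\end{abstract}

\section{Introduction}

This paper asks how large the matrices in a polynomial multi-matrix model can be. We study probability measures on the space $(\mathbb{M}_n)_{\sa}^m$ of $m$-tuples of self-adjoint $n\times n$ matrices given by
\begin{equation}\label{eq: model}
d\mu_{V,f}(x)=\text{(constant)}\,\exp\bigl(-n^2(\tr_n V(x)+f(x))\bigr)\,dx .
\end{equation}
Here $\tr_n=(1/n)\Tr$, the potential $V$ is a self-adjoint noncommutative polynomial that does not depend on $n$, and $f$ is a real function that is Lipschitz with respect to $\norm{\cdot}_1$, where
\[
\norm{x}_q=\Bigl(\sum_{i=1}^m\tr_n|x_i|^q\Bigr)^{1/q},\qquad \norm{x}_\infty=\max_i\norm{x_i}.
\]
We write $\mu_V$ when $f=0$. Let $d\geq2$ be the degree of $V$, and let $Q$ be its homogeneous part of degree $d$. We call $V$ \emph{coercive} if for some $\kappa>0$,
\begin{equation}\label{eq: coercive}
\tr_nQ(x)\geq\kappa\norm{x}_d^d\qquad\text{for all $n$ and all }x\in(\mathbb{M}_n)_{\sa}^m.
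\end{equation}
For $m=1$ this says that $V$ has even degree and positive leading coefficient. In general it is an open condition on the coefficients, and it excludes flat directions.

A dimension-free bound on $\norm{X}_\infty$ for $X\sim\mu_V$ is the usual first step toward the large-$n$ limit. It makes the noncommutative laws tight and allows one to pass to the limit in the Dyson--Schwinger equations; see \cite{GMS2006,GMS2022,ParraudSchnelli}. Such a bound is classical for $m=1$ \cite{BdMPS}, and it holds for strongly convex potentials \cite{GMS2006,GS2009}. Without convexity, the two closest results are the following. Guionnet and Maurel-Segala \cite[Theorems 2.2 and 2.5]{GMS2022} obtain it for \emph{trapping} polynomials, which are defined by an infinite family of trace inequalities and include $\sum_ix_i^d$ plus terms of lower degree. Diez and Jekel \cite{DiezJekel} treat $V=\frac12\sum_ix_i^2$ with an $L$-Lipschitz $f$, and they couple $X$ to a GUE tuple $Z$ so that $\norm{X-Z}_\infty\leq L$. Their paper, which is our starting point, sets aside polynomials of higher degree.

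One might expect that the trapping condition is a limitation of the method, and that \eqref{eq: coercive} suffices. Our main result is that this is false, already in degree four. Take $m=4$ and put
\begin{equation}\label{eq: example}
\begin{gathered}
a_1=x_1+ix_2,\qquad a_2=x_3+ix_4,\\
R=a_1a_1^*+a_2a_2^*,\qquad S=a_1^*a_1+a_2^*a_2,\qquad Q_g=R^2-\frac g2(RS+SR).
\end{gathered}
\end{equation}
The polynomial $Q_g$ is coercive for $0\leq g<1/\sqrt2$, and $\tr_nR=\norm{x}_2^2$ is an ordinary mass term. For a tuple $x$, let $s_1(x)\geq\dots\geq s_{mn}(x)$ be the singular values of $x_1\oplus\dots\oplus x_m$, so that $s_1(x)=\norm{x}_\infty$. For a polynomial $P$, let $|P|$ be the sum of the absolute values of its coefficients.

\begin{introthm}\label{thm: main}
Fix $p\in(4,\infty)$ and set
\[
\rho=2^{2/p},\qquad g=\frac{2\rho}{\rho^2+2}\in\Bigl(\frac23,\frac1{\sqrt2}\Bigr).
\]
There are $\eta_0,c,C>0$, depending only on $p$ and satisfying $C\sqrt{\eta_0}\leq1/(2p)$, with the following property. Let $0<\eta\leq\eta_0$ and $\beta\geq\eta^{-2}$, and let $P$ be a self-adjoint polynomial of degree at most $4$ with $|P|\leq\eta$. Then
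\[
V=\beta\,(Q_g-2R+P)
\]
is coercive. If $X\sim\mu_V$ and $1\leq k\leq n$, then with probability at least $1-2e^{-nk}$,
\begin{equation}\label{eq: main}
c\Bigl(\frac nj\Bigr)^{1/p-\varepsilon}\leq1+s_j(X)\leq C\Bigl(\frac nj\Bigr)^{1/p+\varepsilon}\qquad\text{for all }k\leq j\leq n,
\end{equation}
where $\varepsilon=0$ if $P$ has degree at most $3$, and $\varepsilon=C\sqrt\eta$ in general.
\end{introthm}

As $p$ ranges over $(4,\infty)$, the coupling $g$ ranges over all of $(2/3,1/\sqrt2)$. For example, $g=12/17$ corresponds to $\rho=4/3$ and $p\approx4.82$. For $P=0$ and large $\beta$, the sixth moment $\norm{X}_6^6$ of this quartic model therefore tends to infinity with $n$. Since $P$ ranges over a ball, the norm grows polynomially on an open set of quartic potentials. For these potentials there is no coupling with the GUE at bounded distance as in \cite{DiezJekel}. Methods that presuppose finite limiting moments of all orders, such as the matrix bootstrap \cite{KazakovZheng}, cannot describe the large-$n$ limit of $\mu_V$.

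The next theorem says what coercivity does imply.

\begin{introthm}\label{thm: universal}
Let $V$ be a coercive polynomial of degree $d$ in $m$ variables, and let $L\geq0$. There are $p>d$ and $C$, depending only on $V$ and $L$, such that whenever $f$ is $L$-Lipschitz with respect to $\norm{\cdot}_1$ and $X\sim\mu_{V,f}$,
\[
\Prob\Bigl(s_k(X)>Ct\Bigl(\frac nk\Bigr)^{1/p}\Bigr)\leq2e^{-nkt^d}\qquad\text{for }1\leq k\leq mn\text{ and }t\geq1.
\]
\end{introthm}

Thus the model always has bounded moments of some order strictly larger than the degree of the potential. Theorem \ref{thm: main} shows that for $d=4$ this is the best possible general statement, since every $p>4$ is the exact exponent of some model.

Voiculescu \cite[\S3.7]{Voiculescu2002} proposed to describe polynomial matrix models by maximizing $\chi(x)-\tau(V(x))$, where $\chi$ is the microstates free entropy and $x$ ranges over self-adjoint tuples in tracial von Neumann algebras. Maximizers are called free Gibbs laws. Hiai \cite{Hiai} studied the corresponding pressure in the presence of an operator-norm cutoff. Jekel, Li, and Shlyakhtenko \cite[\S7]{JLS} proved existence and boundedness of maximizers, for an ultrafilter version of $\chi$, for a class of potentials with quadratic growth. For coercive polynomials we find that the variational problem always has the expected value, but may have no solution.

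\begin{introcor}\label{cor: limits}
\leavevmode
\begin{enumerate}[(1)]
\item For every coercive $V$,
\begin{equation}\label{eq: variational}
\sup_x\,\bigl[\chi(x)-\tau(V(x))\bigr]=\limsup_{n\to\infty}\Bigl[\frac1{n^2}\log\int_{(\mathbb{M}_n)_{\sa}^m}e^{-n\Tr V(y)}\,dy+\frac m2\log n\Bigr],
\end{equation}
and this number is finite. The supremum is over bounded self-adjoint $m$-tuples in tracial von Neumann algebras, and $dy$ is Lebesgue measure for the inner product $\sum_i\Tr(y_iy_i')$.
\item If $V$ is as in Theorem \ref{thm: main}, then the supremum is not attained.
\item If $V$ is as in Theorem \ref{thm: main} and $\deg P\leq3$, then almost surely the measures $\frac1{4n}\sum_j\delta_{s_j(X)}$ form a tight sequence, and each weak limit point $\nu$ satisfies $c'r^{-p}\leq\nu((r,\infty))\leq C'r^{-p}$ for $r\geq1$. The constants $c',C'>0$ depend only on $p$.
\end{enumerate}
\end{introcor}

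Finally, we give conditions on the leading part that restore boundedness. They show that the threshold $2/3$ in Theorem \ref{thm: main} is exact, and that no coercive quartic example exists with two matrices. Write $\nabla Q$ for the tuple of cyclic derivatives of $Q$, which is the gradient of $\tr_nQ$ for the inner product of $\norm{\cdot}_2$.

\begin{introthm}\label{thm: bounded}
Let $V$ be coercive with leading part $Q$, and assume one of the following:
\begin{enumerate}[(a)]
\item there is $c>0$ such that $\norm{\nabla Q(x)}_\infty\geq c\norm{x}_\infty^{d-1}$ for all $n$ and $x$;
\item $\Tr Q$ is convex on $(\mathbb{M}_n)_{\sa}^m$ for all $n$.
\end{enumerate}
If $f$ is $L$-Lipschitz with respect to $\norm{\cdot}_1$ and $X\sim\mu_{V,f}$, then $\Prob(\norm{X}_\infty>Ct)\leq2e^{-nt^d}$ for $t\geq1$, where $C$ depends only on $V$ and $L$. Condition (a) holds for $Q_g$ when $0\leq g<2/3$, and for every coercive quartic potential in two self-adjoint variables.
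\end{introthm}

The two thresholds $2/3$ and $1/\sqrt2$ have a simple explanation. Let $r_1\geq\dots\geq r_n$ be the eigenvalues of $R$. Once these are fixed, the least possible value of $\Tr(Q_g-2R)$ is
\[
\sum_jr_j^2-g\sum_jr_jr_{\lceil j/2\rceil}-2\sum_jr_j .
\]
This is a quadratic energy on the binary tree in which $\lceil j/2\rceil$ is the parent of $j$. Seen from its leaves, this tree converges to the canopy graph of \cite{AizenmanWarzel}. Its adjacency operator has norm $2\sqrt2$ on $\ell^2$, which governs coercivity, and spectral radius $3$ on $\ell^\infty$, which governs boundedness. When $2\sqrt2\,g<2<3g$, the energy is positive definite, yet its minimizer grows by a factor of about $\rho$ at each step toward the root. The work is to show that this profile survives at positive temperature.

All of our proofs rest on Proposition \ref{prop: stable}. It says that a sample of $\mu_{V,f}$ minimizes the energy among its perturbations of rank $l$, up to an error of $l$ times a logarithm. This error is negligible compared with the energy carried by large eigenvalues, and the remaining estimates on singular values are deterministic.

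The overall picture is borrowed from the regularity theory of vector-valued variational problems. There, comparison with truncated competitors gives a reverse H\"older inequality and hence higher integrability, by the work of Gehring \cite{Gehring} and Giaquinta and Giusti \cite{GiaquintaGiusti}, while De Giorgi's example \cite{DeGiorgi} shows that minimizers can be unbounded. For us, small rank plays the role of small support. The iteration that finishes the proof of Theorem \ref{thm: universal} is the familiar one from the theory of Muckenhoupt weights \cite{Muckenhoupt}. Power-law eigenvalue densities have also been predicted for Yang--Mills matrix integrals \cite{KrauthStaudacher}. Those occur at fixed $n$ and come from flat directions, whereas here every moment is finite at fixed $n$.

\section{Preliminaries}

We use standard singular value inequalities, for which we refer to \cite{Bhatia}. The singular values $s_j$ of a tuple or of a rectangular matrix are extended by zero to all $j\geq1$. For a tuple $h$, put $\rk h=\max_i\rank h_i$. With $d$ the degree of the potential, define for tuples and for matrices
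\[
M_k(x)=\Bigl(\frac1k\sum_{j=1}^ks_j(x)^d\Bigr)^{1/d},\qquad k\geq1.
\]
This is a unitarily invariant norm, and $s_k\leq M_k\leq s_1$. As functions of $k$, the quantity $M_k$ is nonincreasing and $kM_k^d$ is nondecreasing.

\begin{lemma}\label{lem: Holder}
Let $1\leq b\leq d$. If one of the matrices $y_1,\dots,y_b$ has rank at most $k$, then
\begin{equation}\label{eq: Holder}
|\Tr(y_1\cdots y_b)|\leq k\,M_k(y_1)\cdots M_k(y_b).
\end{equation}
If $\rk h\leq k$, the polynomial $P$ has degree at most $b$, and $f$ is $L$-Lipschitz with respect to $\norm{\cdot}_1$, then
\begin{equation}\label{eq: increment}
\begin{aligned}
|\Tr P(x+h)-\Tr P(x)|&\leq b\,|P|\,k\,M_k(h)\,(1+M_k(x)+M_k(h))^{b-1},\\
n\,|f(x+h)-f(x)|&\leq mLk\,M_k(h).
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
The product has rank at most $k$, so the majorization inequality for singular values of products gives
\[
|\Tr(y_1\cdots y_b)|\leq\sum_{j\leq k}s_j(y_1\cdots y_b)\leq\sum_{j\leq k}s_j(y_1)\cdots s_j(y_b).
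\]
Now \eqref{eq: Holder} follows from H\"older's inequality for the uniform probability measure on $\{1,\dots,k\}$. For the first line of \eqref{eq: increment}, replace $x$ by $x+h$ one letter at a time in each monomial. The second line follows from $\Tr|h_i|\leq kM_k(h)$.
\end{proof}

Next we discretize the tuples of small rank by the usual volume argument. The approximation is in operator norm, although only $M_k$ is assumed to be bounded.

\begin{lemma}\label{lem: net}
Let $k\geq1$, $T\geq2$, and $0<\xi\leq1$. There is a set $\mathcal N(k,T,\xi)\subseteq(\mathbb{M}_n)_{\sa}^m$ of at most $(27T/\xi)^{3mnk}$ tuples $h'$, each with $\rk h'\leq k$, such that every $h$ with $\rk h\leq k$ and $M_k(h)\leq T$ satisfies $\norm{h-h'}_\infty\leq\xi$ for some $h'\in\mathcal N(k,T,\xi)$.
\end{lemma}

\begin{proof}
It suffices to treat $m=1$. Let $\delta=\xi/3$. Write $h=U\Lambda U^*$, where $U$ is an $n\times k$ contraction and $\Lambda$ is a real diagonal $k\times k$ matrix with $\Tr|\Lambda|\leq kT$. Round the entries of $\Lambda$ toward zero to multiples of $\delta$. The number of possible results $\Lambda'$ is at most
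\[
2^k\binom{\lfloor kT/\delta\rfloor+k}{k}\leq\bigl(2e(T/\delta+1)\bigr)^k\leq(9T/\delta)^k.
\]
Fix $\Lambda'$ and let $D=1+|\Lambda'|$. By the inequality of arithmetic and geometric means, $\det D\leq(1+T)^k$. Let $\mathcal K$ be the set of $n\times k$ contractions, and choose a maximal subset of $\mathcal K$ whose points are at mutual distance greater than $\delta$ for the norm $U\mapsto\norm{UD}$. The balls of radius $\delta/2$ about these points are disjoint and lie in $\frac32\mathcal K$. Each has volume $(\delta/2)^{2nk}(\det D)^{-2n}\vol\mathcal K$. The subset therefore has at most $(3(1+T)/\delta)^{2nk}\leq(9T/\delta)^{2nk}$ elements. By maximality it contains some $U'$ with $\norm{(U-U')D}\leq\delta$, and then
\[
\norm{h-U'\Lambda'U'^*}\leq\norm{\Lambda-\Lambda'}+2\norm{(U-U')\Lambda'}\leq3\delta.
\]
There are at most $(9T/\delta)^{3nk}$ matrices $U'\Lambda'U'^*$ in all.
\end{proof}

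\section{Proof of the general tail bound via low-rank perturbations}

In this section $V$ is coercive and $f$ is $L$-Lipschitz with respect to $\norm{\cdot}_1$. Put
\[
E(x)=\Tr V(x)+nf(x),\qquad B=2+|V|+L,
\]
so that the density of $\mu_{V,f}$ is proportional to $e^{-nE}$. For $k\geq1$ and $t\geq1$, we call a tuple $x$ \emph{$(k,t)$-stable} if
\begin{equation}\label{eq: stable}
E(x)\leq E(x+h)+l\,\bigl[t+C_0\log\bigl(B+M_l(x)+M_l(h)\bigr)\bigr]\quad\text{whenever }l\geq k\text{ and }\rk h\leq l.
\end{equation}
The constant $C_0$ is fixed by the next proposition. The $(k,t)$-stable tuples form a closed set, which increases with $k$.

\begin{proposition}\label{prop: stable}
There is $C_0$, depending only on $m$ and $d$, such that for all $k\geq1$ and $t\geq1$, a sample $X\sim\mu_{V,f}$ is $(k,t)$-stable with probability at least $1-2e^{-nkt}$.
\end{proposition}

\begin{proof}
For a deterministic $h'$, translation invariance of Lebesgue measure gives $\mathbb{E}\,e^{n(E(X)-E(X+h'))}=1$. Hence
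\[
\Prob\bigl(E(X)-E(X+h')>a\bigr)\leq e^{-na}\qquad\text{for }a\geq0.
\]
For $T\in\{2,4,8,\dots\}$, the set $\mathcal N(l,T,T^{-d})$ has at most $T^{C_1nl}$ elements, where $C_1=3m(d+6)$. So outside an event of probability at most
\[
\sum_{l\geq k}e^{-nlt}\sum_TT^{-nl}\leq2e^{-nkt},
\]
we have
\begin{equation}\label{eq: on net}
E(X)\leq E(X+h')+l\,[t+(C_1+1)\log T]
\end{equation}
for all $l\geq k$, all such $T$, and all $h'\in\mathcal N(l,T,T^{-d})$.

Suppose this holds, and let $l\geq k$ and $\rk h\leq l$. Set $b=B+M_l(X)+M_l(h)\geq2$, and choose $T$ with $b\leq T<2b$, so that $\log T\leq2\log b$. Pick $h'$ in the net with $\norm{h-h'}_\infty\leq T^{-d}$. Since $\rk(h-h')\leq2l$, \eqref{eq: increment} gives
\[
|E(X+h')-E(X+h)|\leq2l\,T^{-d}\bigl(d\,|V|\,T^{d-1}+mL\bigr)\leq2l(d+m).
\]
Together with \eqref{eq: on net}, this proves \eqref{eq: stable} with $C_0=2(C_1+1)+2(d+m)/\log2$.
\end{proof}

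Comparing a stable tuple with its truncation yields a reverse H\"older inequality.

\begin{lemma}\label{lem: reverse}
There is $C_2>0$, depending only on $m$, $d$, and an upper bound for $B/\kappa$, such that every $(k,t)$-stable tuple $x$ satisfies
\[
M_l(x)^d\leq C_2\bigl(t+s_{l+1}(x)^d\bigr)\qquad\text{for all }l\geq k.
\]
\end{lemma}

\begin{proof}
Diagonalize each $x_i$ and write $x=y+z$, where $z$ retains the $l$ eigenvalues of largest modulus among all $mn$ eigenvalues and $y$ retains the others. (If $l\geq mn$, then $z=x$.) Put $M=M_l(x)$ and $s=s_{l+1}(x)$. Then $\rk z\leq l$, $M_l(z)=M$, and $\norm{y}_\infty=s\leq M$. By coercivity, $\Tr Q(z)\geq\kappa lM^d$.

In the expansion of $V(y+z)-V(y)-Q(z)$, every word contains a letter of $z$. Moreover, every word either contains a letter of $y$ or has length less than $d$. By \eqref{eq: Holder},
\begin{equation}\label{eq: truncation}
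\Tr V(x)-\Tr V(y)\geq l\,\bigl[\kappa M^d-2^d|V|(1+s)(1+M)^{d-1}\bigr].
\end{equation}
Apply \eqref{eq: stable} with $h=-z$. Using \eqref{eq: increment} for $f$ and the bound $\log(B+2M)\leq B(1+M)$, we get
\[
\kappa M^d\leq t+(2^d+m+C_0)\,B\,(1+s)(1+M)^{d-1}.
\]
Since $t\geq1$ and $B\geq1$, the claim follows from Young's inequality after division by $\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm: universal}]
Let $x$ be $(k,t)$-stable, with $k\leq mn$. Set $\theta=1/(1+C_2)\in(0,1)$ and $Y_l=\sum_{j\leq l}(t+s_j(x)^d)$. Lemma \ref{lem: reverse} gives $\theta Y_l/l\leq Y_{l+1}-Y_l$ for $l\geq k$. Thus
\[
Y_{l+1}\geq\Bigl(1+\frac\theta l\Bigr)Y_l\geq\Bigl(\frac{l+1}l\Bigr)^\theta Y_l,
\]
so $l^{-\theta}Y_l$ is nondecreasing for $l\geq k$. As $s_{mn+1}(x)=0$, we also have $Y_{mn}\leq mnt/\theta$. Therefore
\begin{equation}\label{eq: universal}
M_k(x)^d\leq\frac{Y_k}k\leq\frac t\theta\Bigl(\frac{mn}k\Bigr)^{1-\theta}.
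\end{equation}
Take $p=d/(1-\theta)$, replace $t$ by $t^d$, and apply Proposition \ref{prop: stable}.
\end{proof}

\section{Proof of the main result via a recursion across scales}\label{sec: main}

Now $m=d=4$, $f=0$, and $V$ is as in Theorem \ref{thm: main}. In this section $c$ and $C$ denote positive constants that depend only on $p$ and may change from line to line, and $\asymp$ means comparison in both directions with such constants. We take $\eta_0\leq1$ and decrease it finitely many times.

We identify $x\in(\mathbb{M}_n)_{\sa}^4$ with the $n\times2n$ matrix $A=[\,a_1\ \ a_2\,]$. This is a real-linear bijection onto all complex $n\times2n$ matrices. Each $x_i$ is the real or imaginary part of a block of $A$, so
\begin{equation}\label{eq: x and A}
\norm{x}_\infty\leq\norm{A},\quad\Tr x_i^4\leq\Tr(AA^*)^2,\quad\tfrac14M_l(A)\leq M_l(x)\leq4M_l(A),\quad\rk x\leq2\rank A.
\end{equation}
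We have $R=AA^*$. Introduce the $2n\times2n$ matrices $G=A^*A$ and $H=R\oplus R$. Then $\Tr(RS)=\Tr(GH)$, so
\[
\Tr Q_g=\Tr R^2-g\Tr(GH).
\]
Since $\Tr G^2=\Tr R^2$ and $\Tr H^2=2\Tr R^2$, the Cauchy--Schwarz inequality gives, for any $0\leq g<1/\sqrt2$,
\[
\Tr Q_g\geq(1-\sqrt2g)\Tr R^2\geq\frac{1-\sqrt2g}4\sum_i\Tr x_i^4.
\]
The trace of the quartic part of $P$ is at most $\eta\sum_i\Tr x_i^4$ in modulus. So if $\eta_0\leq(1-\sqrt2g)/8$, then $V$ is coercive with $\kappa=\beta(1-\sqrt2g)/8$. Also $B\leq C\beta$. In particular, the constant $C_2$ of Lemma \ref{lem: reverse} can be taken to depend only on $p$.

Fix $1\leq k\leq n$ and a $(k,1)$-stable tuple $x$. Let $r_1\geq\dots\geq r_n\geq0$ be the eigenvalues of $R$, put $r_j=0$ for $j>n$, and set
\[
u(l)=\frac1l\sum_{j=1}^lr_j,\qquad w(l)=1+u(l).
\]

\begin{lemma}\label{lem: comparable}
For $l\geq k$,
\[
w(l)\asymp1+r_l\asymp1+s_l(x)^2\asymp1+M_l(x)^2.
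\]
Moreover, $w(l)\leq C(l'/l)^{1/2}w(l')$ for $k\leq l\leq l'$, and $w(l)\leq C$ if $l\geq k$ and $l>n/2$.
\end{lemma}

\begin{proof}
On one side, $r_l\leq u(l)\leq M_l(A)^2\leq16M_l(x)^2$ and $s_l(x)\leq M_l(x)$. On the other side, Lemma \ref{lem: reverse} gives
\begin{equation}\label{eq: 8l}
M_l(x)^4\leq8M_{8l}(x)^4\leq8C_2\bigl(1+s_{8l}(x)^4\bigr).
\end{equation}
The matrix $A$ is the sum of a matrix of rank at most $l-1$ and a matrix of norm $\sqrt{r_l}$. By \eqref{eq: x and A}, $x_1\oplus\dots\oplus x_4$ is then within $\sqrt{r_l}$ of a matrix of rank at most $8(l-1)$. Hence $s_{8l}(x)\leq\min(\sqrt{r_l},s_l(x))$, and the first claim follows. The second claim holds because $lM_l(x)^4$ is nondecreasing. The third follows from \eqref{eq: 8l}, since $s_{8l}(x)=0$ when $8l>4n$.
\end{proof}

The classical trace inequality says that $\Tr(GH)$ does not decrease when all eigenvectors of $G$ are aligned, in order, with those of $H$. We need a version in which only the top eigenvectors are aligned, and in which the aligning unitary differs from the identity by a matrix of small rank. By a \emph{top projection of rank $l$} of a self-adjoint matrix we mean the projection onto the span of orthonormal eigenvectors for its $l$ largest eigenvalues, with ties broken arbitrarily.

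\begin{lemma}\label{lem: align}
Let $G$ and $H$ be any self-adjoint operators on a finite-dimensional complex Hilbert space, with top projections $\Pi$ and $\Theta$ of rank $l$. There is a unitary $W$ such that
\[
W\Pi W^*=\Theta,\qquad\rank(W-1)\leq2l,\qquad\Tr(WGW^*H)\geq\Tr(GH).
\]
\end{lemma}

\begin{proof}
Adding scalars to $G$ and $H$ does not change $\Tr(WGW^*H)-\Tr(GH)$. So we may assume that $G=G_+-G_-$, where $G_+$ and $G_-$ are positive semidefinite and supported on $\ran\Pi$ and $\ker\Pi$ respectively. Likewise we may assume that $H=H_+-H_-$ with respect to $\Theta$. Consider the contractions
\[
T_+=\Theta|_{\ran\Pi}:\ran\Pi\to\ran\Theta,\qquad T_-=(1-\Theta)|_{\ker\Pi}:\ker\Pi\to\ker\Theta.
\]
The functions $\Phi_\pm(T)=\Tr(TG_\pm T^*H_\pm)$ are nonnegative quadratic forms, hence convex. Dropping the cross terms, which are nonpositive, we have
\[
\Tr(GH)\leq\Tr(G_+H_+)+\Tr(G_-H_-)=\Phi_+(T_+)+\Phi_-(T_-).
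\]
A contraction between spaces of equal dimension can be written as $T=U|T|$ with $U$ unitary. It is then the average of the two unitaries $U(|T|\pm i\sqrt{1-|T|^2})$, and both of these agree with $T$ on every vector whose length $T$ preserves. By convexity, we can choose such unitaries $W_\pm$ for $T_\pm$ with $\Phi_\pm(W_\pm)\geq\Phi_\pm(T_\pm)$.

Let $W=W_+\oplus W_-$. Then $W\Pi W^*=\Theta$ and $\Tr(WGW^*H)=\Phi_+(W_+)+\Phi_-(W_-)\geq\Tr(GH)$. Finally, $W$ is the identity on $\ker\Pi\cap\ker\Theta$, which has codimension at most $2l$.
\end{proof}

We can now derive an approximate Euler--Lagrange equation linking three consecutive dyadic scales. Let $\sigma=3/4$ if $\deg P\leq3$, and let $\sigma=1$ otherwise.

\begin{lemma}\label{lem: recursion}
Let $l$ be even with $k\leq l\leq n$, and put
\[
\Delta(l)=2u(l)-g\,u(l/2)-2g\,u(2l)-2.
\]
Then $-C\sqrt\eta\,w(l)^\sigma\leq\Delta(l)\leq C+C\sqrt\eta\,w(l)^\sigma$.
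\end{lemma}

\begin{proof}
Take a singular value decomposition $A=\sum_{j\leq n}\sqrt{r_j}\,\varphi_j\psi_j^*$, where $(\varphi_j)_{j\leq n}$ and $(\psi_j)_{j\leq2n}$ are orthonormal bases of $\C^n$ and $\C^{2n}$. Let $\Pi_j$ be the projection onto the span of $\psi_1,\dots,\psi_j$. Let $\Theta_j$ be the projection onto the span of the first $j$ vectors in the list
\[
\varphi_1\oplus0,\quad0\oplus\varphi_1,\quad\varphi_2\oplus0,\quad0\oplus\varphi_2,\quad\dots.
\]
These are top projections of $G$ and $H$ respectively.

Lemma \ref{lem: align} gives a unitary $W_1$ that carries $\Pi_l$ to $\Theta_l$. The space $\ker\Theta_l$ is then invariant under both $W_1GW_1^*$ and $H$. Apply the lemma again on this space, with the top projections $W_1(\Pi_{2l}-\Pi_l)W_1^*$ and $\Theta_{2l}-\Theta_l$, and extend the resulting unitary $W_2$ by the identity. Then $W=W_2W_1$ satisfies
\[
W\Pi_lW^*=\Theta_l,\qquad W\Pi_{2l}W^*=\Theta_{2l},\qquad\rank(W-1)\leq4l,\qquad\Tr(WGW^*H)\geq\Tr(GH).
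\]

Write $w=w(l)$. For $-r_l\leq\delta\leq w$, define
\[
A_\delta=\sum_{j\leq l}\sqrt{r_j+\delta}\,\varphi_j\psi_j^*+\sum_{l<j\leq n}\sqrt{r_j}\,\varphi_j\psi_j^*,\qquad A'=A_\delta W^*.
\]
Let $x'$, $R'$, $G'$, $H'$ correspond to $A'$. Then
\[
R'=R+\delta\sum_{j\leq l}\varphi_j\varphi_j^*,\qquad G'=WGW^*+\delta\Theta_l,\qquad H'=H+\delta\Theta_{2l}.
\]
Now $\Tr(\Theta_lH)=l\,u(l/2)$ and $\Tr(WGW^*\Theta_{2l})=\Tr(G\Pi_{2l})=2l\,u(2l)$. It follows that
\begin{align*}
\Tr(G'H')&\geq\Tr(GH)+\delta l\,u(l/2)+2\delta l\,u(2l),\\
\Tr(R'^2-2R')&=\Tr(R^2-2R)+2\delta l\,u(l)-2\delta l+\delta^2l.
\end{align*}
Thus $F=\Tr(Q_g-2R)$ satisfies, for either sign of $\delta$,
\begin{equation}\label{eq: gain}
F(x')-F(x)\leq l\,\bigl(\delta\Delta(l)+\delta^2\bigr).
\end{equation}

Next we estimate the size of $h=x'-x$. The matrix $A'-A=(A_\delta-A)W^*+A(W^*-1)$ has rank at most $5l$, so $\rk h\leq10l$. Since $R'\leq R+w$, we have $M_l(A')\leq M_l(A)+\sqrt w$. By \eqref{eq: x and A} and Lemma \ref{lem: comparable}, $M_{10l}(x)+M_{10l}(h)\leq C\sqrt w$. Hence \eqref{eq: increment} gives
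\[
|\Tr P(x')-\Tr P(x)|\leq C\eta\,l\,w^{2\sigma}.
\]
Stability at rank $10l$, together with $\beta^{-1/2}\leq\eta$, gives
\[
\frac{E(x)-E(x')}\beta\leq\frac{10l}\beta\Bigl(1+C_0\log\bigl(C\beta\sqrt w\bigr)\Bigr)\leq C\eta\,l\,w^{2\sigma}.
\]
Since $E=\beta(F+\Tr P)$, these two estimates and \eqref{eq: gain} yield
\[
0\leq\delta\Delta(l)+\delta^2+C\eta\,w^{2\sigma}\qquad\text{for }-r_l\leq\delta\leq w.
\]
The choice $\delta=\sqrt\eta\,w^\sigma$ proves the lower bound. If $r_l\geq\sqrt\eta\,w^\sigma$, the choice $\delta=-\sqrt\eta\,w^\sigma$ proves the upper bound. Otherwise Lemma \ref{lem: comparable} gives $w\leq C(1+r_l)\leq C+C\sqrt\eta\,w$. For small $\eta_0$ this forces $w\leq C$, and then $\Delta(l)\leq2u(l)\leq C$.
\end{proof}

The linear recursion in Lemma \ref{lem: recursion} has characteristic roots $\rho$ and $2/\rho$, and
\[
1<\rho<\sqrt2<2/\rho.
\]
Lemma \ref{lem: comparable} limits the growth rate to $\sqrt2$ per dyadic scale, which will select the root $\rho$. The mass term prevents the solution from vanishing.

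\begin{proof}[Conclusion of the proof of Theorem \ref{thm: main}]
We prove \eqref{eq: main} at $j=k$ for the $(k,1)$-stable tuple $x$. This suffices by Proposition \ref{prop: stable}, because $x$ is also $(j,1)$-stable for every $j\geq k$.

Choose $J$ with $2^{J-1}\leq n<2^J$, and put $l_j=2^{J-j}$. Let $N\geq0$ be the largest index with $l_N\geq k$. Then $k\leq l_N<2k$ and $2^N\asymp n/k$. For $0\leq j\leq N$ write $u_j=u(l_j)$ and $w_j=1+u_j$. Since the sequence $(r_i)$ is nonnegative and nonincreasing, and by Lemma \ref{lem: comparable},
\begin{equation}\label{eq: a priori}
u_{j-1}\leq u_j\leq2u_{j-1}\quad(1\leq j\leq N),\qquad w_i\leq C\,2^{(i-j)/2}w_j\quad(0\leq j\leq i\leq N).
\end{equation}
The same lemma gives $1+s_k(x)^2\asymp w(k)\asymp w_N$, and $w_j\leq C$ for $j\leq\min(1,N)$. As $\rho^N\asymp(n/k)^{2/p}$, it is enough to show that
\begin{equation}\label{eq: goal}
|\log w_N-N\log\rho|\leq\begin{cases}C&\text{if }\sigma=3/4,\\ C+C\sqrt\eta\,N&\text{if }\sigma=1.\end{cases}
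\end{equation}
This is clear if $N\leq1$, so assume $N\geq2$.

For $1\leq j\leq N-1$, Lemma \ref{lem: recursion} applies to
\[
\Delta_j:=\Delta(l_j)=2u_j-gu_{j+1}-2gu_{j-1}-2.
\]
In particular, $2u_1-2\geq\Delta_1\geq-C\sqrt\eta\,(1+u_1)$. For small $\eta_0$ this gives $u_1\geq1/2$. Consequently
\begin{equation}\label{eq: seed}
u_1\asymp1,\qquad u_j\geq\tfrac12\quad\text{and}\quad w_j\leq3u_j\quad\text{for }1\leq j\leq N.
\end{equation}

Let $\lambda=2/\rho$, so that $\rho\lambda=2$ and $\rho+\lambda=2/g$. The differences $v_j=u_j-\rho u_{j-1}$ satisfy
\[
\lambda v_j-v_{j+1}=\frac{\Delta_j+2}g\qquad(1\leq j\leq N-1).
\]
Solving downward from $N$, we obtain for $1\leq j\leq N$
\[
v_j=\lambda^{-(N-j)}v_N+\frac1g\sum_{i=j}^{N-1}\lambda^{-(i-j+1)}(\Delta_i+2).
\]
Put $\gamma=\sqrt2/\lambda<1$. By \eqref{eq: a priori} and \eqref{eq: seed},
\[
\lambda^{-(N-j)}|v_N|\leq C\gamma^{N-j}u_j,\qquad\sum_{i=j}^{N-1}\lambda^{-(i-j)}w_i^\sigma\leq Cu_j^\sigma.
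\]
With $\zeta_j=\gamma^{N-j}+\sqrt\eta\,u_j^{\sigma-1}$, Lemma \ref{lem: recursion} therefore gives
\[
-C\zeta_ju_j\leq u_j-\rho u_{j-1}\leq C\bigl(\zeta_j+u_j^{-1}\bigr)u_j.
\]
The left inequality says that $\rho u_{j-1}\leq(1+C\zeta_j)u_j$. On the right we use $u_j\leq2u_{j-1}$. Taking logarithms,
\begin{equation}\label{eq: ratios}
-C\zeta_j\leq\log\frac{u_j}{\rho\,u_{j-1}}\leq C\bigl(\zeta_j+u_j^{-1}\bigr)\qquad(2\leq j\leq N).
\end{equation}

By \eqref{eq: seed}, $\zeta_j\leq\gamma^{N-j}+2\sqrt\eta$. Summing the left inequality in \eqref{eq: ratios} gives
\[
u_j\geq c\,\bigl(\rho e^{-C\sqrt\eta}\bigr)^j\geq c\,\rho^{j/2}\qquad(1\leq j\leq N),
\]
provided $\eta_0$ is small. Since $\rho>1$, the sums $\sum_{j=1}^Nu_j^{-1}$ and $\sum_{j=1}^Nu_j^{-1/4}$ are at most $C$. Hence $\sum_{j=2}^N(\zeta_j+u_j^{-1})$ is bounded by the right-hand side of \eqref{eq: goal}. Summing both inequalities in \eqref{eq: ratios} now proves \eqref{eq: goal}. We decrease $\eta_0$ once more to arrange $C\sqrt{\eta_0}\leq1/(2p)$.
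\end{proof}

\section{Proof of the corollary on large-$n$ limits}

We recall the definition of $\chi$ from \cite{Voiculescu1994}. The law of a bounded self-adjoint tuple $x$ is the functional $P\mapsto\tau(P(x))$ on noncommutative polynomials, and laws carry the topology of pointwise convergence. The laws of tuples of norm at most $T$ form a compact set. For an open set $O$ of laws, let $\Gamma^{(n)}(O)$ be the set of tuples in $(\mathbb{M}_n)_{\sa}^m$ whose law with respect to $\tr_n$ lies in $O$. Then
\[
\chi(x)=\sup_{T>0}\,\inf_O\,\limsup_{n\to\infty}\Bigl[\frac1{n^2}\log\vol\{y\in\Gamma^{(n)}(O):\norm{y}_\infty\leq T\}+\frac m2\log n\Bigr],
\]
where $O$ ranges over the open neighborhoods of the law of $x$.

\begin{proof}[Proof of Corollary \ref{cor: limits}]
For a sequence of Borel sets $\Omega_n\subseteq(\mathbb{M}_n)_{\sa}^m$, write
\[
Z_n(\Omega_n)=\int_{\Omega_n}e^{-n\Tr V(y)}\,dy,\qquad\mathcal F(\Omega_n)=\limsup_{n\to\infty}\Bigl[\frac1{n^2}\log Z_n(\Omega_n)+\frac m2\log n\Bigr].
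\]
We write $Z_n$ and $\mathcal F$ when $\Omega_n$ is the whole space, and $Z_{n,T}$ and $\mathcal F_T$ when $\Omega_n=\{\norm{y}_\infty\leq T\}$. Let $\mathcal S$ be the supremum in \eqref{eq: variational}.

(1) The quantity $\tau(V(x))$ is a continuous function of the law. So for every bounded tuple $x$ and every open neighborhood $O$ of its law, shrinking $O$ shows that
\begin{equation}\label{eq: local lower}
\mathcal F(\Gamma^{(n)}(O))\geq\chi(x)-\tau(V(x)).
\end{equation}
Hence $\mathcal S\leq\mathcal F$. A free semicircular family has finite free entropy, so $\mathcal S>-\infty$. Coercivity gives $\tr_nV(y)\geq c\norm{y}_2^2-C$, so $\mathcal F<\infty$ by comparison with a Gaussian integral.

Given $T$ and $\delta>0$, each law of a tuple of norm at most $T$ has an open neighborhood $O$ with $\mathcal F(\Gamma^{(n)}(O)\cap\{\norm{y}_\infty\leq T\})\leq\mathcal S+\delta$. Passing to a finite subcover gives $\mathcal F_T\leq\mathcal S$. It remains to prove that $\mathcal F\leq\sup_T\mathcal F_T$, and this is where higher integrability enters.

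Fix $\alpha\in(0,1)$ and let $k=\lceil\alpha n\rceil$. By \eqref{eq: universal}, every $(k,1)$-stable matrix tuple $x$ has $M_k(x)\leq T$, where $T=C\alpha^{-(1-\theta)/d}\geq2$. Write $x=y+z$ as in the proof of Lemma \ref{lem: reverse}, with $l=k$. Choose $h'\in\mathcal N(k,T,1)$ with $\norm{z+h'}_\infty\leq1$. Then $\norm{x+h'}_\infty\leq T+1$ and $M_k(h')\leq T+1$, and \eqref{eq: increment} gives $\Tr V(x)\geq\Tr V(x+h')-CkT^d$. We integrate over the stable tuples and sum over the possible $h'$. By Proposition \ref{prop: stable},
\[
(1-2e^{-nk})\,Z_n\leq(27T)^{3mnk}\,e^{CnkT^d}\,Z_{n,T+1}.
\]
Therefore $\mathcal F\leq\mathcal F_{T+1}+C\alpha T^d\leq\mathcal S+C\alpha^\theta$, with $C$ independent of $\alpha$. Let $\alpha\to0$.

(2) Suppose that a bounded tuple $x$ attains the supremum. Fix an even integer $q>2p$, and let $K=1+\sum_i\tau(x_i^q)$. Let $O$ be the set of laws whose value on $\sum_ix_i^q$ is less than $K$. By \eqref{eq: local lower} and part (1), $\mathcal F(\Gamma^{(n)}(O))\geq\mathcal F$.

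Now apply Theorem \ref{thm: main} with $k=\lceil\alpha n\rceil$. If $\alpha$ is small enough and $n\geq1/\alpha$, then with probability at least $1-2e^{-\alpha n^2}$,
\[
\norm{X}_q^q\geq\alpha\,s_k(X)^q\geq\alpha\bigl(c\,(2\alpha)^{-1/(2p)}-1\bigr)^q>K.
\]
Thus $Z_n(\Gamma^{(n)}(O))\leq2e^{-\alpha n^2}Z_n$. This gives $\mathcal F(\Gamma^{(n)}(O))\leq\mathcal F-\alpha$, which is a contradiction because $\mathcal F$ is finite.

(3) Apply Theorem \ref{thm: main} with $k=1$. By the Borel--Cantelli lemma, for any coupling of the different dimensions, almost surely \eqref{eq: main} holds with $\varepsilon=0$ for all large $n$ and all $j\leq n$. For these $n$ and all $r\geq1$, the number of singular values exceeding $r$ lies between $\lfloor cnr^{-p}\rfloor$ and $Cnr^{-p}$, after a change of constants. Tightness follows, and the Portmanteau theorem gives the bounds on $\nu$.
\end{proof}

\section{Proof of the criteria for bounded norm}

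\begin{proof}[Proof of Theorem \ref{thm: bounded}]
We claim that there is $c'>0$ such that every matrix tuple $x$ admits $h$ with
\begin{equation}\label{eq: descent}
\rk h\leq2,\qquad\norm{h}_\infty\leq2\norm{x}_\infty,\qquad\Tr Q(x+h)\leq\Tr Q(x)-c'\norm{x}_\infty^d.
\end{equation}
Granting this, let $x$ be $(1,t^d)$-stable. Apply \eqref{eq: stable} with $l=2$, and estimate the increments of $\Tr(V-Q)$ and $nf$ by \eqref{eq: increment}. We get $c'\norm{x}_\infty^d\leq2t^d+C(1+\norm{x}_\infty)^{d-1}$, so $\norm{x}_\infty\leq Ct$. Proposition \ref{prop: stable} then gives the tail bound.

Assume (a). Choose $i$ and a unit eigenvector $v$ of $\nabla_iQ(x)$ whose eigenvalue has modulus $\norm{\nabla Q(x)}_\infty$. For $0<\delta\leq1$, let $h_i=\pm\delta\norm{x}_\infty vv^*$, with sign opposite to that of the eigenvalue, and let the other coordinates of $h$ vanish. Estimating the terms of order at least two in $h$ by \eqref{eq: Holder}, we obtain
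\[
\Tr Q(x+h)-\Tr Q(x)\leq\bigl(-c\delta+2^d|Q|\delta^2\bigr)\norm{x}_\infty^d.
\]
A small fixed $\delta$ gives \eqref{eq: descent}.

Assume (b). Let $v$ be a unit eigenvector of some $x_i$ whose eigenvalue has modulus $\norm{x}_\infty$. Put $\Pi=1-vv^*$ and $\xi=(v^*x_jv)_{j\leq m}\in\R^m$. The average of $x$ and its conjugate by the unitary $2\Pi-1$ is $\Pi x\Pi+\xi\,vv^*$. By convexity, and by \eqref{eq: coercive} in dimension one,
\[
\Tr Q(x)\geq\Tr Q(\Pi x\Pi)+Q(\xi)\geq\Tr Q(\Pi x\Pi)+\kappa\norm{x}_\infty^d.
\]
So $h=\Pi x\Pi-x$ satisfies \eqref{eq: descent}.

Next we verify (a) for $Q_g$ with $0\leq g<2/3$. In the notation of \S\ref{sec: main}, the derivative of $\Tr Q_g$ in the direction $\dot A$ is $2\re\Tr(D\dot A^*)$, where
\[
D=2RA-g\,SA-g\,AH.
\]
We have $\norm{RA}=\norm{A}^3$, $\norm{S}\leq2\norm{A}^2$, and $\norm{H}=\norm{A}^2$. Hence $\norm{D}\geq(2-3g)\norm{x}_\infty^3$. The four coordinates of $\nabla Q_g(x)$ are twice the real and imaginary parts of the two blocks of $D$. Thus $\norm{D}\leq2\norm{\nabla Q_g(x)}_\infty$, which proves (a).

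Finally, let $Q$ be a coercive quartic form in two variables $y,z$. Coercivity and condition (a) are both preserved by invertible real linear changes of variables. On scalars, $Q$ is a positive definite binary quartic form, and hence a product of two positive definite quadratic forms. After diagonalizing these simultaneously and rescaling, we may assume that
\[
\Tr Q(y,z)=\Tr\bigl(y^4+z^4+2a\,y^2z^2+2b\,yzyz\bigr),\qquad a,b\in\R.
\]
Testing coercivity on $y=z=1$ and on two anticommuting self-adjoint unitaries gives $1+a\pm b>0$. So $c=\min(1,1+a-|b|)$ is positive.

Let $q\geq4$ be even. Young's inequality, applied in an eigenbasis of $y$, gives $|\Tr(y^{q-3}zyz)|\leq\Tr(y^{q-2}z^2)$. Therefore
\[
\tfrac14\Tr\bigl(y^{q-3}\nabla_yQ\bigr)=\Tr\bigl(y^q+a\,y^{q-2}z^2+b\,y^{q-3}zyz\bigr)\geq\Tr y^q+(a-|b|)\Tr(y^{q-2}z^2).
\]
The same holds with $y$ and $z$ exchanged. By H\"older's and Young's inequalities, $0\leq\Tr(y^{q-2}z^2+z^{q-2}y^2)\leq\Tr(y^q+z^q)$. Adding the two estimates, we find
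\[
4c\,\Tr(y^q+z^q)\leq\norm{\nabla Q(y,z)}_\infty\Tr\bigl(|y|^{q-3}+|z|^{q-3}\bigr).
\]
Letting $q\to\infty$ with the matrices fixed gives $\norm{\nabla Q(y,z)}_\infty\geq4c\norm{(y,z)}_\infty^3$.
\end{proof}

\begin{remark}
The sign of the mass term in Theorem \ref{thm: main} matters. For every $0\leq g<1/\sqrt2$ and all large $\beta$, the model with potential $\beta(Q_g+2R)$ has bounded norm with probability at least $1-2e^{-n}$. Indeed, after rescaling the matrices, the potential has the same trace as $\frac12\sum_ix_i^2+r^{-4}Q_g$, where $r=(16\beta)^{1/4}$. For this potential $B$ stays bounded as $r\to\infty$. Suppose that a $(1,1)$-stable tuple $x$ has exactly $l\geq1$ singular values above $r$, and put $b=M_l(x)/r\geq1$. Removing these eigenvalues lowers the quadratic part of the energy by at least $lr^2/2$. Then \eqref{eq: truncation} for $Q_g$ and \eqref{eq: stable} give
\[
\frac{r^2}2+\kappa b^4-Cb^3\leq1+C_0\log(B+2rb),
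\]
where $\kappa$ is the coercivity constant of $Q_g$. For large $r$ this fails for every $b\geq1$, so $\norm{x}_\infty\leq r$.
\end{remark}

\begin{remark}
We have not shown that the spectral distribution in Corollary \ref{cor: limits}(3) converges along the full sequence, and we have not treated the endpoint $g=2/3$. We also do not know whether unbounded norms occur for coercive quartic potentials in three self-adjoint matrices, or for coercive potentials of higher degree in two.
\end{remark}

\end{document}
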